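# Split Chebyshev Selection: The Limits of FDR Control in Transformational Group Sparsity under Gaussian Designs with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of the nonzero groups of $D\beta^*$ from $n$ observations of a linear model with $p$ Gaussian covariates. The covariance is unknown, except that its eigenvalues lie in $[1,\kappa]$ for a given $\kappa>1$. We propose *Split Chebyshev Selection*, which controls the group false discovery rate (FDR) in finite samples for every $D$ and $\beta^*$, with no screening assumption. We prove two matching lower bounds over all procedures with this guarantee.

First, let $p\ge n^{1+\alpha}$, let $D$ be well conditioned, and let the sparse model have complexity $o(n)$ and $O(\sqrt p)$. At any FDR level below $1/2$, the detection boundary for $s$ groups of norm of order $\gamma$ is $s\gamma^2\asymp\sigma^2\min(1,\sqrt p/n)$.

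Second, for confirming a prespecified low-dimensional list of groups when the other coefficients are arbitrary, we find the exact threshold. It is a step function of $\log p/\log n$, with jumps at $2,\frac32,\frac43,\dots$ and explicit heights. The argument also shows that no regression coefficient is uniformly estimable at rate $n^{-1/2}$ once $p/n$ exceeds a constant depending on $\kappa$.

## 1. Introduction

Many selection problems concern groups of contrasts. One may ask which language models deviate from a reference, or which neighboring brain regions differ in their association with a disease. In such problems a transformed vector $D\beta^*$ is group sparse, while $\beta^*$ itself is usually dense. The Split Group Knockoff filter of Chen et al. (2026), which builds on Cao et al. (2024), controls the group FDR in this setting for a fixed design with more observations than parameters.

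In high dimensions, their guarantee is conditional on a screening step that retains the whole support of $\beta^*$ in a model smaller than the sample. For a dense $\beta^*$ this cannot happen. They also name random design as an open problem. It is natural to hope that randomness of the design can replace screening, even when its covariance is unknown and too large to estimate.

We determine how far this hope is justified for Gaussian designs with covariance eigenvalues in $[1,\kappa]$. As in the knockoff literature, we require FDR control for every coefficient vector and use sparsity only to obtain power. The paper makes three contributions.

- **Validity without screening.** We give a procedure that controls the group FDR in finite samples for every $p$, every $D$ and every pilot estimator (Theorem 3.1).

- **The detection boundary.** Its squared signal requirement is the squared error of the pilot plus $\sigma^2\min(1,\sqrt p/n)$, shared among the discoveries (Theorem 3.3). When $p\ge n^{1+\alpha}$, $D$ is well conditioned and the level is below $1/2$, no procedure avoids the second term, even for a single nonzero coefficient (Theorem 3.4 and Corollary 3.5).

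- **Exact constants with a dense nuisance.** For $n^{1+1/L}\ll p\ll n^{1+1/(L-1)}$, the threshold for confirming a low-dimensional list is determined by
$$E_L=\Big(1+\frac1{\sqrt\kappa}\Big)\rho^L,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\tag{1}$$
(Theorem 3.6; there is no upper limit on $p$ when $L=1$). It is attained by $L$ gradient steps with Chebyshev-type step sizes.

The lower bounds rest on one new inequality (Proposition A.2). It says that two models which $L$ multiplications by the covariance matrix cannot separate are also statistically indistinguishable, up to an error of order $\sqrt n\,(C\kappa^2n/p)^{L/2}$. We prove it for the hard instances that we need, and it remains useful when $p/n$ is only a large constant.

## 2. Related Work

Fixed-design knockoffs (Barber & Candès, 2015) control the FDR of Benjamini & Hochberg (1995). They have been extended to groups (Dai & Barber, 2016) and to transformations (Cao et al., 2024; Chen et al., 2026). Freestone et al. (2026) reduce the sample requirement to $n>p+2$. For $p>n$, Barber & Candès (2019) either assume sure screening or change the target to the coefficients of the screened model. The debiased Lasso approach of Javanmard & Javadi (2019) assumes sparsity.

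Model-X methods need the covariate distribution or a good estimate of it (Candès et al., 2018; Barber et al., 2020). Ahn et al. (2022) study their optimal power for a known isotropic design. Huang & Janson (2020) allow an arbitrary unknown Gaussian covariance when $n>2p$. Maleki et al. (2026) list unknown covariate distributions among the open directions for knockoffs.

The closest lower bounds concern estimation and single tests. Cai & Guo (2017) and Bradic et al. (2022) treat one coefficient under unknown covariance, the latter without sparsity of $\beta^*$. Their constructions hide one direction, which gives separations of at most about $\sqrt p/n$ when $n\le p\le n^2$. For $n^{1+\alpha}\le p\le n^2$ we obtain $p^{1/4}/\sqrt n$ at a sparse truth and a constant at a dense one.

For the explained variance, Verzelen & Gassiat (2018) use moment matching to prove inconsistency when $p\ge n^{1+\alpha}$ and the condition number is large enough. Kong & Valiant (2018) estimate that quantity by approximating $\Sigma^{-1}$ with a polynomial. We use both ideas. To our knowledge, the exact thresholds and the lower bound for proportional $p/n$ are new.

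Several other ingredients are classical:

- confidence balls from held-out residuals (Nickl & van de Geer, 2013);
- the rate $\sqrt p/n$ for detecting a dense signal (Ingster et al., 2010);
- false discovery bounds from simultaneous tests (Genovese & Wasserman, 2006; Goeman & Solari, 2011);
- the best odd polynomial approximation of $1/x$ (Privalov, 2007);
- the role of Chebyshev polynomials in the complexity of quadratic minimization (Nemirovski & Yudin, 1983).

## 3. Split Chebyshev Selection

We observe $n$ independent copies of $(x,y)$, where
$$y=x^\top\beta^*+\varepsilon,\qquad x\sim\mathcal N(0,\Sigma),\qquad \varepsilon\sim\mathcal N(0,\sigma^2),\qquad I_p\preceq\Sigma\preceq\kappa I_p,\tag{2}$$
and $\varepsilon$ is independent of $x$. The number $\kappa>1$ is known. The parameters $\beta^*\in\mathbb R^p$, $\sigma>0$ and $\Sigma$ are unknown.

The rows of a known matrix $D$ are divided into $k$ blocks $D_1,\dots,D_k$, each with at most $g$ rows. The rows may be linearly dependent. We scale $D$ so that its operator norm is at most one. Put $\gamma_l^*=D_l\beta^*$ and
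$$S_1=\{l:\gamma_l^*\ne0\},\qquad S_0=[k]\setminus S_1,\qquad s=|S_1|,\qquad \gamma_{\min}=\min_{l\in S_1}\|\gamma_l^*\|.$$
If one knows instead that $\Sigma_1\preceq\Sigma\preceq\kappa\Sigma_1$ for a given positive definite $\Sigma_1$, whitening reduces the problem to (2) with transformation $D\Sigma_1^{-1/2}$.

Fix $q\in(0,1)$. A possibly randomized procedure $\widehat S\subseteq[k]$ is *valid* if
$$\mathrm{FDR}_{\rm group}=\mathbb E\left[\frac{|\widehat S\cap S_0|}{|\widehat S|\vee1}\right]\le q$$
in every model (2). Its *power* is $\mathbb E|\widehat S\cap S_1|/s$.

For $J\subseteq[k]$, let $D_J$ stack the blocks in $J$. Let $V_J$ be its row space, $m_J=\dim V_J$, and $P_J$ the orthogonal projection onto $V_J$. For a nonempty list $A\subseteq[k]$ and $a\in(0,1)$, define the *margin*
$$M_a(\theta,A)=\min\{\|P_J\theta\|:J\subseteq A,\ |J|>a|A|\}.$$
This is the distance from $\theta$ to the nearest vector for which more than a fraction $a$ of the list is null. Our scaling gives $\|P_J\theta\|\ge\|D_J\theta\|$.

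### 3.1. Procedure of Split Chebyshev Selection

The procedure has an order $L\ge0$ and a tolerance $\delta\in(0,q)$. For $L\ge1$, Lemma A.1 gives an explicit polynomial
$$R_L(\lambda)=\prod_{j=1}^L\Big(1-\frac\lambda{z_j}\Big),\qquad z_j\in[1,\kappa],\qquad |R_L(\lambda)|\le E_L\sqrt\lambda\ \text{ on }[1,\kappa].\tag{3}$$
For $L=0$ we set $R_0=1$ and $E_0=1$.

Let $\mathcal D_1$ consist of $\lfloor n/2\rfloor$ observations. Divide the remaining data $\mathcal D_2$ into $L\vee2$ batches $(X_j,y_j)$ of the largest possible common size $N$. If $N\delta\le6$, report nothing.

*Step I. Pilot on $\mathcal D_1$.* Compute an estimate $\widehat\beta$ and a candidate list $S\subseteq[k]$ by any method. The Split Group Lasso is one option, and $S=[k]$ is allowed.

*Step II. Correction on $\mathcal D_2$.* Starting from $\beta^{(0)}=\widehat\beta$, set
$$\beta^{(j)}=\beta^{(j-1)}+\frac1{z_jN}X_j^\top\big(y_j-X_j\beta^{(j-1)}\big),\qquad j=1,\dots,L,$$
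and put $\widetilde\beta=\beta^{(L)}$.

*Step III. Error radius.* With $e_j=y_j-X_j\widehat\beta$, compute
$$\bar\omega^2=\frac{\|e_1\|^2/N}{1-\sqrt{6/(N\delta)}},\qquad U=\frac{\langle X_1^\top e_1,X_2^\top e_2\rangle}{N^2}.$$
Writing $G=\kappa^2(1+3p/N)$, set
$$\widehat r=E_L\min\left\{\bar\omega^2,\ 2U_++\frac{30\kappa\bar\omega^2\sqrt p}{N\delta}\right\}^{1/2}+3\bar\omega\left(\frac{\kappa L\,m_S\,G^{L-1}}{N\delta}\right)^{1/2}.\tag{4}$$

*Step IV. Selection.* Among the nonempty sets $A_t=\{l\in S:\|D_l\widetilde\beta\|\ge t\}$ with $t\ge0$, report the largest one that satisfies
$$M_{q-\delta}(\widetilde\beta,A_t)>\widehat r.\tag{5}$$
If there is none, report nothing.

**Theorem 3.1** (FDR control). *For all $n,p,D,L$, every $\delta\in(0,q)$ and every choice in Step I, Split Chebyshev Selection is valid. Moreover, in every model (2), its false discovery proportion is at most $q-\delta$ with probability at least $1-\delta$.*

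The proof is in Appendix B.1.

*Remark 3.2.* Replacing $\|P_J\theta\|$ by $\|D_J\theta\|$ in the margin reduces Step IV to sorting. Theorems 3.1 and 3.3 hold for this version too, and the two versions coincide when $D$ has orthonormal rows. The proof of Theorem 3.1 uses Gaussianity only through $\mathbb E[x\varepsilon]=0$ and the bound $\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2$ for linear forms $\zeta$ in $(x,y)$.

### 3.2. Detection Boundary in High Dimensions

In all asymptotic statements $n\to\infty$, the numbers $\kappa,q,\delta,L$ are fixed, and everything else may depend on $n$. Define
$$\psi=\min\Big(1,\frac{\sqrt p}{n}\Big),\qquad d_*=\dim\ker D+sg+s\log\frac{ek}{s}.$$
The quantity $d_*$ is the complexity of the sparse model.

**Theorem 3.3** (Power). *Run the procedure with $L=0$ and $S=[k]$ along any sequence of models (2) with $s\ge1$. Suppose that $\|\widehat\beta-\beta^*\|^2=O_{\mathbb P}(\sigma^2a_n)$. If*
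$$\frac{s\gamma_{\min}^2}{\sigma^2(a_n+\psi)}\to\infty,$$
*then the power tends to one. When $d_*=o(n)$, least squares over the vectors $\beta$ for which $D\beta$ has at most $s$ nonzero groups achieves $a_n=d_*/n$.*

Thus, when $\sqrt p\lesssim d_*\ll n$, FDR control requires no more signal than the estimation rate already does. The next theorem shows that the term $\psi$ cannot be removed. Let $C_0\ge3$ be the absolute constant of Proposition A.2, and put
$$h=C_0\kappa\sqrt{n/p},\qquad L_*=\left\lceil\frac{\log n}{\log(1/h)}\right\rceil.$$

**Theorem 3.4** (Impossibility). *Let $n\ge4$, $h\le1/4$ and $\epsilon\in(0,1]$. Fix any $D$, $\beta^*$ and $\sigma$ such that $m_{S_1}\le p/2$ and*
$$\|P_{S_1}\beta^*\|^2\le\frac{\epsilon\,\rho^{2L_*}}{6C_0\kappa}\,\sigma^2\psi.\tag{6}$$

*(i) For every valid procedure there is a covariance $I_p\preceq\Sigma\preceq\kappa I_p$ under which*
$$\mathbb P(\widehat S\ne\emptyset)\le2q+\epsilon+n^{-1/2}.$$

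*(ii) Suppose also that $\operatorname{rank}D\le p/2$ and that (6) holds with $P_{[k]}$ in place of $P_{S_1}$. Then the same conclusion holds with $q$ in place of $2q$, even for procedures that control the FDR only in models with $D\beta=0$.*

By part (ii), assuming transformational sparsity does not remove the obstruction when $D$ has a large kernel.

The factor $\rho^{2L_*}$ is bounded below if $p\ge n^{1+\alpha}$, and equals $n^{-o(1)}$ whenever $p/n\to\infty$. For any fixed $c>0$, it is at least $\rho^2n^{-c}$ once $p/n$ is a large enough constant. So even for $D=I_p$ and proportional $p$, a lone coefficient of size nearly $\sigma n^{-1/4}$ can escape every valid procedure.

**Corollary 3.5** (Detection boundary). *Let $q<1/2$ and $p\ge n^{1+\alpha}$ for a fixed $\alpha>0$. Suppose that $d_*=o(n)$, $d_*=O(\sqrt p)$ and $\|P_{S_1}\beta^*\|^2=O(s\gamma_{\min}^2)$.*

*(i) If $s\gamma_{\min}^2/(\sigma^2\psi)\to\infty$, a valid procedure has power tending to one uniformly in $\Sigma$.*

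*(ii) If $s\gamma_{\min}^2/(\sigma^2\psi)\to0$, every valid procedure has power at most $2q+o(1)$ for some sequence of admissible covariances.*

The last assumption holds when the nonzero groups have comparable norms and the nonzero singular values of either $D$ or $D_{S_1}$ are bounded below. This covers orthonormal transformations, all pairwise comparisons, and first differences with nonadjacent jumps. The proofs are in Appendices B.2 and B.4.

### 3.3. Exact Thresholds with a Dense Nuisance

When $\dim\ker D$ exceeds $n$, transformational sparsity does not make $\beta^*$ estimable. We now ask when a prespecified nonempty list $S$ can be confirmed if the component of $\beta^*$ outside $V_S$ is arbitrary. The natural noise level is
$$\omega_S^2=\min_{\theta\in V_S}\mathbb E(y-x^\top\theta)^2.$$

**Theorem 3.6** (Exact threshold). *Fix $L\ge1$, $\epsilon>0$ and $0<\delta<\min(q,1-q)$. Suppose that*
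$$\frac{p}{n^{1+1/L}}\to\infty,\qquad \frac{m_S}{n}\Big(\frac pn\Big)^{L-1}\to0.\tag{7}$$

*(i) Run the procedure with order $L$, list $S$, and least squares on $V_S$ as the pilot. Along any sequence of models (2) with*
$$M_{q-\delta}(\beta^*,S)\ge(2E_L+\epsilon)\,\omega_S,$$
*we have $\mathbb P(\widehat S=S)\to1$.*

*(ii) Let $\theta\in V_S$ be any sequence with $M_{q+\delta}(\theta,S)\le2E_L-\epsilon$. For every valid procedure that selects within $S$, there are models (2) with $P_S\beta^*=\theta$ and $\omega_S=1$ in which*
$$\mathbb E\,|S\setminus\widehat S|/|S|\ge\delta-o(1).$$

For example, let $D$ have orthonormal rows, let $|S|\to\infty$, and let each listed group have norm $\gamma$. Then the threshold for full power on the list is exactly
$$q\,|S|\,\gamma^2=4E_L^2\,\omega_S^2.$$
For $\kappa=4$, the first three steps are as follows.

| Dimension | $L$ | $E_L$ |
|---|---|---|
| $p\gg n^2$ | 1 | $1/2$ |
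| $n^{3/2}\ll p\ll n^2$ | 2 | $1/6$ |
| $n^{4/3}\ll p\ll n^{3/2}$ | 3 | $1/18$ |

The same argument gives the minimax error for one coefficient.

**Corollary 3.7** (One coefficient). *Consider the models (2) with $\operatorname{Var}(y)=1$.*

*(i) Suppose that (7) holds with $m_S=1$. Some estimator of $\beta_1^*$ has error at most $E_L+o_{\mathbb P}(1)$, uniformly over these models. For each fixed $\eta\in(0,1)$, every estimator has error at least $\eta E_L$ with probability at least $1/2-o(1)$ in some model.*

*(ii) If $n\ge4$ and $h\le1/4$, every estimator has error at least $\rho^{L_*}/2$ with probability at least $1/2-2n^{-1/2}$ in some model. In particular, uniform estimation at rate $n^{-1/2}$ is impossible once $p/n$ exceeds a constant depending only on $\kappa$.*

The proofs are in Appendix B.5.

## 4. Conclusion

Under a Gaussian design with known eigenvalue bounds, group FDR control for $D\beta^*$ needs neither sure screening nor knowledge of the covariance. In the regimes studied here it has an unavoidable price, which is shared among the discoveries. We determined the order of this price for sparse models and its exact constant for lists with a dense nuisance.

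Some questions remain. Our lower bounds need $p/n$ to exceed a constant, and they do not identify the exact exponent when $p/n$ is bounded. Theorem 3.6 does not cover the transition windows $p\asymp n^{1+1/L}$ or lists too large for (7). The numerical constants in (4) are conservative, and we have not evaluated the procedure empirically.

## A. Construction of the Step Sizes and the Hard Instances

One extremal polynomial gives both the procedure and the lower bounds.

**Lemma A.1.** *For each $L\ge1$ there is a polynomial satisfying (3). There are also a diagonal matrix $I\preceq\Lambda\preceq\kappa I$ of size $L+1$, a unit vector $u$ and a vector $b$ such that*
$$b^\top\Lambda b=1,\qquad u^\top b=E_L,\qquad u^\top\Lambda^jb=0\quad(1\le j\le L).\tag{8}$$

*Proof.* Put $c=(\sqrt\kappa+1)/2$ and parametrize $[1,\kappa]$ by
$$\lambda=c^2|1+\rho e^{-i\vartheta}|^2=\frac{\kappa+1}2+\frac{\kappa-1}2\cos\vartheta,\qquad0\le\vartheta\le\pi.$$
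The function
$$F(\lambda)=\cos L\vartheta+\rho\cos(L-1)\vartheta=\operatorname{Re}\{e^{iL\vartheta}(1+\rho e^{-i\vartheta})\}$$
is a polynomial of degree $L$ in $\lambda$, and $|F(\lambda)|\le\sqrt\lambda/c$. The argument of the complex number in braces moves continuously from $0$ to $L\pi$. Equality therefore holds, with alternating signs, at $L+1$ points $\lambda_0<\dots<\lambda_L$ of $[1,\kappa]$. In particular, all roots of $F$ lie in that interval.

The point $\lambda=0$ corresponds to $\cos\vartheta=-(\rho+\rho^{-1})/2$, where the $j$th Chebyshev polynomial equals $(-1)^j(\rho^j+\rho^{-j})/2$. Hence $|F(0)|=(1-\rho^2)/(2\rho^L)$. Since $c^2(1-\rho^2)=\sqrt\kappa$, the polynomial $R_L=F/F(0)$ satisfies (3), with equality at each $\lambda_i$.

The Lagrange weights $\ell_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$ alternate in sign. They satisfy $\sum_i\ell_iR(\lambda_i)=R(0)$ for every polynomial $R$ of degree at most $L$. Taking $R=R_L$ shows that the numbers $\nu_i=E_L\ell_i\sqrt{\lambda_i}$ satisfy $\sum_i|\nu_i|=1$. Set
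$$\Lambda=\operatorname{diag}(\lambda_i),\qquad u_i=\sqrt{|\nu_i|},\qquad b_i=\operatorname{sign}(\nu_i)\sqrt{|\nu_i|/\lambda_i}.$$
Then $\|u\|^2=b^\top\Lambda b=1$ and $u^\top\Lambda^jb=E_L\sum_i\ell_i\lambda_i^j$, which gives (8). $\square$

We now hide this instance in $\mathbb R^p$. Let $V$ be a subspace of dimension at most $p/2$, and let $u\in V$ be a unit vector. Choose orthogonal subspaces $H,H'$ of dimension $L+1$ such that
$$u\in H,\qquad H\cap u^\perp\subseteq V^\perp,\qquad H'\subseteq V^\perp.$$
Identify each with $\mathbb R^{L+1}$ isometrically, so that $u$ corresponds to the unit vector of Lemma A.1. Let $b\in H$ and $b'\in H'$ be the two copies of its vector $b$. Let $\Sigma_0$ act as $\Lambda$ on $H$ and on $H'$, and as the identity on $(H\oplus H')^\perp$.

Write $P_V$ for the projection onto $V$. By (8),
$$P_Vb=E_Lu,\qquad \Sigma_0^jc\in V^\perp\quad\text{for }c\in\operatorname{span}(b,b'),\ 1\le j\le L.\tag{9}$$

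Fix an offset $\beta^\circ\in\mathbb R^p$. Let $O$ be Haar distributed on the orthogonal maps that fix $V$ pointwise. For $c\in\operatorname{span}(b,b')$ with $c^\top\Sigma_0c<1$, let $\mathbb Q_c$ be the law of the sample, averaged over $O$, in the model
$$(\beta^*,\Sigma,\sigma^2)=\big(\beta^\circ+Oc,\ O\Sigma_0O^\top,\ 1-c^\top\Sigma_0c\big).\tag{10}$$
Every model in this mixture satisfies (2).

**Proposition A.2** (Indistinguishability). *There is an absolute constant $C_0\ge3$ with the following property. If $h=C_0\kappa\sqrt{n/p}\le1/4$, $1\le L\le\log_2n$ and $0\le\eta<1$, then*
$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_{\eta b})\le\frac{\sqrt n\,(\eta h^L+3\eta^2h)}{1-\eta^2},\tag{11}$$
$$\mathrm{TV}(\mathbb Q_{\eta b},\mathbb Q_{-\eta b})\le\frac{\pi\sqrt n\,\eta h^L}{1-\eta^2}.\tag{12}$$

The proof is in Appendix B.3.

## B. Proofs

For matrices, $\|\cdot\|$ denotes the operator norm. We use two published facts about an $a\times K$ standard Gaussian matrix with $a\le K$.

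- **(G1)** With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt a+t$ of $\sqrt K$ (Davidson & Szarek, 2001).
- **(G2)** If $a\ge2$ and $K\ge a+4$, its smallest singular value $s_{\min}$ satisfies, for $t\ge1$,
$$\mathbb P\Big(\frac1{s_{\min}}\ge\frac{e\sqrt K}{K-a+1}\,t\Big)\le t^{-(K-a+1)}$$
(Halko et al., 2011, Proposition 10.4).

### B.1. Proof of Theorem 3.1

We may assume $N\delta>6$. Condition on $\mathcal D_1$, and write
$$\Delta_j=\beta^*-\beta^{(j)},\qquad\omega_j^2=\sigma^2+\Delta_j^\top\Sigma\Delta_j,\qquad\omega=\omega_0,\qquad\mu=\Sigma\Delta_0.$$
For any residual $e=y-x^\top\theta$ with $\theta$ fixed, Cauchy–Schwarz and the fourth-moment bound give
$$\operatorname{Cov}(xe)\preceq\mathbb E[e^2xx^\top]\preceq3\kappa\,\mathbb E[e^2]\,I_p.\tag{13}$$
We construct three events, each of probability at least $1-\delta/3$.

*Residual variance.* The variable $\|e_1\|^2/N$ has mean $\omega^2$ and variance at most $2\omega^4/N$. Chebyshev's inequality gives the first event, $\bar\omega\ge\omega$.

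*Unexplained signal.* Put $v=3\kappa\omega^2/N$. The two factors in $U$ are independent, with mean $\mu$ and covariance at most $vI_p$. Thus
$$\mathbb EU=\|\mu\|^2,\qquad\operatorname{Var}U\le2v\|\mu\|^2+pv^2.\tag{14}$$
Chebyshev's inequality gives the second event,
$$\big|U-\|\mu\|^2\big|\le\sqrt{3/\delta}\,\big(\sqrt{2v}\,\|\mu\|+v\sqrt p\big)\le\frac{\|\mu\|^2}2+\frac{5v\sqrt p}\delta.$$
On it, $\|\mu\|^2\le2U+30\kappa\omega^2\sqrt p/(N\delta)$. By (3) and $\Sigma\succeq I_p$,
$$\|R_L(\Sigma)\Delta_0\|\le E_L\|\Sigma^{1/2}\Delta_0\|\le E_L\min(\omega,\|\mu\|).\tag{15}$$
On the first two events, this is at most the first term of (4).

*Noise in the correction.* Step II gives
$$\Delta_j=(I-\Sigma/z_j)\Delta_{j-1}-\xi_j/z_j,\qquad \xi_j=\frac1NX_j^\top\big(y_j-X_j\beta^{(j-1)}\big)-\Sigma\Delta_{j-1}.$$
The $\xi_j$ are martingale differences. By (13), the conditional covariance of $\xi_j$ is at most $(3\kappa\omega_{j-1}^2/N)I_p$.

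The matrix $I-\Sigma/z_j$ commutes with $\Sigma$ and has norm at most $\kappa$. Also $z_j\ge1$ and $\operatorname{tr}\Sigma\le\kappa p$. Hence $\mathbb E\omega_j^2\le G\,\mathbb E\omega_{j-1}^2$. Unrolling the recursion and using $\kappa^2\le G$, we obtain
$$\mathbb E\big\|P_S\{\Delta_L-R_L(\Sigma)\Delta_0\}\big\|^2\le\frac{3\kappa m_S\omega^2}N\sum_{j=1}^L\kappa^{2(L-j)}G^{j-1}\le\frac{3\kappa Lm_SG^{L-1}\omega^2}N.\tag{16}$$
Markov's inequality gives the third event, on which this norm is at most the second term of (4) with $\omega$ in place of $\bar\omega$.

On the intersection of the three events, $\|P_S(\widetilde\beta-\beta^*)\|\le\widehat r$. For $J=\widehat S\cap S_0$ we have $P_J\beta^*=0$ and $V_J\subseteq V_S$, so $\|P_J\widetilde\beta\|\le\widehat r$. By (5), this forces $|J|\le(q-\delta)|\widehat S|$. The FDR is therefore at most $(q-\delta)+\delta=q$. $\square$

### B.2. Proof of Theorem 3.3

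We have $\omega^2\le\sigma^2+\kappa\|\Delta_0\|^2$, $\|\mu\|\le\kappa\|\Delta_0\|$ and $\bar\omega^2=O_{\mathbb P}(\omega^2)$. By (14), $\mathbb E[|U|\mid\mathcal D_1]\le2\|\mu\|^2+2v\sqrt p$. Use the first entry of the minimum in (4) when $\sqrt p\ge n$, and the second otherwise. This gives
$$\widehat r^{\,2}=O_{\mathbb P}\big(\sigma^2(a_n+\psi)\big)=o_{\mathbb P}(s\gamma_{\min}^2).$$

Let $A=A_{\gamma_{\min}/2}$. Every $l\in A\triangle S_1$ satisfies $\|D_l\Delta_0\|\ge\gamma_{\min}/2$. Therefore
$$|A\triangle S_1|\le4\|\Delta_0\|^2/\gamma_{\min}^2=o_{\mathbb P}(s).$$
For $J\subseteq A$ with $|J|>(q-\delta)|A|$,
$$\|P_J\widehat\beta\|^2\ge\|D_J\widehat\beta\|^2\ge(q-\delta)|A|\gamma_{\min}^2/4.$$
So $A$ satisfies (5) with probability tending to one, and then $\widehat S\supseteq A$. The power tends to one.

For constrained least squares, let $X$ and $\varepsilon$ be the design and noise in $\mathcal D_1$. The error $\Delta_0$ lies in one of at most $\binom ks\le(ek/s)^s$ fixed subspaces, each of dimension at most $\dim\ker D+2sg$.

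Since $d_*=o(n)$, (G1) and a union bound show that $\|X\theta\|^2\ge n\|\theta\|^2/8$ on all these subspaces, with probability tending to one. Conditionally on $X$, a chi-squared tail bound and a union bound show that the largest squared projection of $\varepsilon$ onto their images is $O_{\mathbb P}(\sigma^2d_*)$. The least squares inequality $\|X\Delta_0\|^2\le2|\varepsilon^\top X\Delta_0|$ now gives $\|\Delta_0\|^2=O_{\mathbb P}(\sigma^2d_*/n)$. $\square$

### B.3. Proof of Proposition A.2

After the random rotation, the covariates in $V^\perp$ are informative only through their Gram matrix. We interpolate between the models and express the change of any test through high derivatives in this matrix. We then move those derivatives onto a Wishart density.

For functions of a symmetric $n\times n$ matrix, let $\partial_{ab}$ be the derivative in the direction $(\mathbf e_a\mathbf e_b^\top+\mathbf e_b\mathbf e_a^\top)/2$, where the $\mathbf e_a$ are the coordinate vectors. Then $\partial=(\partial_{ab})$ is a symmetric matrix of commuting operators, and $\partial^j$ denotes its matrix power. For matrix-valued $F$, we write $(\partial F)_{ab}=\sum_i\partial_{ai}F_{ib}$.

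**Lemma B.1.** *Let $W$ be an $n\times n$ Wishart matrix with identity scale, $K\ge25n$ degrees of freedom and density $f$. Put $Q_j=(\partial^jf)/f$. There is an absolute constant $C_1$ such that*
$$\mathbb E\|Q_j(W)\|\le\big(C_1\sqrt{n/K}\big)^j,\qquad1\le j\le\log_2n.$$

*Proof.* Put $\nu=K-n-1$, so that $f\propto(\det W)^{\nu/2}e^{-\operatorname{tr}W/2}$. With $B=\nu W^{-1}-I$,
$$Q_0=I,\qquad Q_{j+1}=\tfrac12BQ_j+\partial Q_j.\tag{17}$$
The derivative of $B$ in a direction $E$ is $-(I+B)E(I+B)/\nu$. A term $F_1EF_2$ in the directional derivative of $F$ contributes $\{F_1^\top F_2+\operatorname{tr}(F_1)F_2\}/2$ to $\partial F$. Writing $\tau_i=\operatorname{tr}(B^i)/n$, we obtain
$$\partial B^a=-\frac a{2\nu}(I+B)^2B^{a-1}-\frac n{2\nu}\sum_{i=0}^{a-1}(\tau_i+\tau_{i+1})(I+B)B^{a-1-i},\tag{18}$$
$$\partial\tau_i=-\frac i{n\nu}(I+B)^2B^{i-1}.\tag{19}$$
These identities and the product rule expand $Q_j$ into monomials $B^a\tau_{i_1}\cdots\tau_{i_r}$ with $a+i_1+\dots+i_r\le j$.

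Fix a number $t\ge\sqrt{n/\nu}$ and put $\chi=(1+2t)^2$. Give such a monomial the weight $(2t)^at^{i_1+\dots+i_r}$. The weight of a linear combination is the sum of the weights times the absolute coefficients. When (17) is applied to a monomial of degree at most $j\le\log_2n$, four kinds of terms arise. Relative to the original monomial, their weights are bounded as follows.

- Multiplication by $B/2$ contributes $t$.
- The first term of (18) contributes $a\chi/(4\nu t)\le\chi t/4$.
- The sum in (18) contributes at most $\frac{n\chi}{4\nu t}\sum_{i\ge0}2^{-i}\le\chi t/2$.
- Differentiating the traces by (19) contributes at most $j2^{j-1}\chi/(n\nu t)\le\chi t/2$, because $2^j\le n$.

So $Q_j$ has weight at most $(3\chi t)^j$. The expansion does not depend on $t$, and we may take $t=\|B\|\vee\sqrt{n/\nu}$ pointwise. Each monomial then has norm at most its weight. Hence
$$\|Q_j\|\le\{3t(1+2t)^2\}^j\le27^j(t^j+t^{3j}).$$

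Finally, $\|B\|\le\|W-\nu I\|\,\|W^{-1}\|$. By (G1), the first factor has $L^{6n}$ norm at most $C\sqrt{nK}$. By (G2) and $K-n+1\ge24n$, the second has $L^{6n}$ norm at most $C/K$. Here $C$ is absolute. Thus $t$ has $L^{3n}$ norm at most an absolute multiple of $\sqrt{n/K}$, and the lemma follows. $\square$

*Proof of Proposition A.2.* Take $C_0=\max(3,4C_1)$. Then $p\ge144n$.

*Reduction.* Subtracting $x^\top\beta^\circ$ from each response, we may assume $\beta^\circ=0$. The sample then has the law of $(X_0O^\top,y)$. Here $X_0$ has independent $\mathcal N(0,\Sigma_0)$ rows, $y=X_0c+\varepsilon\in\mathbb R^n$, and $O$ is independent of both. Put
$$w=X_0u,\qquad Z=X_0(I-P_V),\qquad T=ZZ^\top.$$
The conditional law of $ZO^\top$ given $(X_0,y)$ depends only on $T$. The coordinates of $X_0$ in $V\cap u^\perp$ are standard Gaussian and independent of $(w,y,Z)$. It therefore suffices to compare the laws of $(w,y,T)$. We do so by bounding differences of $\mathbb E\phi(w,y,T)$ over smooth compactly supported $\phi$ with values in $[0,1]$.

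Write $T=T_0+W$, where $W$ is the contribution of the coordinates in $V^\perp$ that are orthogonal to $H\oplus H'$. It is Wishart with identity scale and
$$K\ge p/2-2L-1\ge p/4\ge25n$$
degrees of freedom. It is independent of $\varepsilon$ and of the coordinates of $X_0$ in $H\oplus H'$.

*Interpolation.* We use the paths
$$c_t=t\eta b\quad(0\le t\le1)\qquad\text{and}\qquad c_t=\eta(b\cos t+b'\sin t)\quad(0\le t\le\pi).$$
On both, $\dot c_t^\top\Sigma_0\dot c_t=\eta^2$ and the noise variance satisfies $\sigma_t^2\ge1-\eta^2$. Define
$$a_j=\Sigma_0^j\dot c_t,\qquad\mathcal J_j=\mathbb E\big[(Za_j)^\top\partial^j\nabla_y\phi\big],\qquad1\le j\le L.$$
By (9), each $a_j$ lies in $V^\perp\cap(H\oplus H')$.

The rows of $(w,y,Z)$ are independent Gaussian vectors. Along either path, the responses have variance one and are uncorrelated with $w$, by (9). The only changing covariance is between a response and the corresponding row of $Z$, and its derivative is $a_1$. For any smooth function $F$ of $T$, the chain rule gives
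$$\frac{\partial F}{\partial Z_{ir}}=2\sum_{i'}Z_{i'r}\,\partial_{ii'}F.\tag{20}$$
The Gaussian interpolation formula therefore yields
$$\frac d{dt}\mathbb E\phi=\sum_{i,r}(a_1)_r\,\mathbb E\frac{\partial^2\phi}{\partial y_i\,\partial Z_{ir}}=2\mathcal J_1.$$

Now let $j<L$. The variable $(Za_j)_i$ has covariance

- $u^\top a_{j+1}=0$ with $w_i$;
- $c_t^\top\Sigma_0^{j+1}\dot c_t$ with $y_i$;
- $a_{j+1}$ with row $i$ of $Z$.

Gaussian integration by parts and (20) give the recursion
$$\mathcal J_j=\big(c_t^\top\Sigma_0^{j+1}\dot c_t\big)\,\mathbb E\big[\nabla_y^\top\partial^j\nabla_y\phi\big]+2\mathcal J_{j+1}.$$
Consequently,
$$\frac d{dt}\mathbb E\phi=\sum_{j=1}^{L-1}2^j\big(c_t^\top\Sigma_0^{j+1}\dot c_t\big)\,\mathbb E\big[\nabla_y^\top\partial^j\nabla_y\phi\big]+2^L\mathcal J_L.\tag{21}$$

*Removing the derivatives.* Since $(K-n-1)/2>L+1$, the Wishart density extended by zero is of class $C^L$. We can therefore integrate by parts in $W$ without boundary terms. This replaces $\partial^j$ by $(-1)^jQ_j(W)$. Integrating also in $\varepsilon$ gives
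$$\big|\mathbb E[\nabla_y^\top\partial^j\nabla_y\phi]\big|\le\mathbb E\left|\frac{\varepsilon^\top Q_j\varepsilon}{\sigma_t^4}-\frac{\operatorname{tr}Q_j}{\sigma_t^2}\right|\le\frac{\sqrt2\,\mathbb E\|Q_j\|_F}{1-\eta^2}.\tag{22}$$
The variables $Za_L$, $W$ and $\varepsilon$ are independent. The entries of $Za_L$ are independent and centered, with variance at most $\kappa^{2L}\eta^2$. In the same way,
$$|\mathcal J_L|\le\frac{\mathbb E|(Za_L)^\top Q_L\varepsilon|}{\sigma_t^2}\le\frac{\kappa^L\eta\,\mathbb E\|Q_L\|_F}{1-\eta^2}.\tag{23}$$
Lemma B.1 and $K\ge p/4$ give $(2\kappa)^j\,\mathbb E\|Q_j\|_F\le\sqrt n\,h^j$.

On the straight path, $|c_t^\top\Sigma_0^{j+1}\dot c_t|\le\kappa^j\eta^2$. Since $\sqrt2\sum_{j\ge1}h^j\le3h$, substituting (22) and (23) into (21) and integrating proves (11).

On the circular path, $c_t^\top\Sigma_0^{j+1}c_t$ is constant, because $b$ and $b'$ are copies of one vector in orthogonal invariant subspaces. The sum in (21) vanishes, and integrating the last term proves (12). $\square$

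### B.4. Proofs of Theorem 3.4 and Corollary 3.5

If $S_1$ is empty, the theorem follows directly from FDR control. Otherwise, rescale the response so that $\sigma=1$. Use the construction of Appendix A with
$$L=L_*,\qquad V=V_{S_1},\qquad\beta^\circ=\beta^*,\qquad u=-\frac{P_V\beta^*}{\|P_V\beta^*\|},\qquad\eta=\frac{\|P_V\beta^*\|}{E_L}.$$
Since $h\le1/4$ and $n\ge4$, we have $1\le L\le\log_2n$ and $h^L\le1/n$. By (6), $\eta^2\le\epsilon\psi/(6C_0\kappa)\le1/6$. Also $\sqrt n\,h=C_0\kappa n/\sqrt p$. Hence (11) gives
$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_{\eta b})\le n^{-1/2}+\epsilon.$$

Every model in $\mathbb Q_0$ has the given $\beta^*$ and $\sigma$. By (9), every group of $S_1$ is null in every model in $\mathbb Q_{\eta b}$. Validity therefore implies
$$\mathbb E_{\mathbb Q_0}\frac{|\widehat S\setminus S_1|}{|\widehat S|\vee1}\le q,\qquad\mathbb E_{\mathbb Q_{\eta b}}\frac{|\widehat S\cap S_1|}{|\widehat S|\vee1}\le q.$$
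The two ratios sum to $\mathbf 1\{\widehat S\ne\emptyset\}$. Thus $\mathbb Q_0(\widehat S\ne\emptyset)\le2q+\epsilon+n^{-1/2}$. Some covariance in the mixture satisfies the same bound, which proves (i).

For (ii), take $V=V_{[k]}$ instead. All groups are then null under $\mathbb Q_{\eta b}$, so $\mathbb Q_{\eta b}(\widehat S\ne\emptyset)\le q$. The total variation bound completes the proof.

In Corollary 3.5, $d_*/n=O(\psi)$, so part (i) follows from Theorems 3.1 and 3.3. For part (ii), note that $h\to0$, $L_*$ is bounded, and $m_{S_1}\le sg=o(n)$. Thus (6) holds with some $\epsilon\to0$. Power is at most $\mathbb P(\widehat S\ne\emptyset)$, and Theorem 3.4(i) applies. $\square$

### B.5. Proofs of Theorem 3.6 and Corollary 3.7

*Theorem 3.6(i).* By joint Gaussianity, the regression of $y$ on $P_Sx$ is a Gaussian linear model with noise variance $\omega_S^2$. The expected excess prediction error of least squares is $\omega_S^2m_S/(\lfloor n/2\rfloor-m_S-1)$. By (7), $m_S=o(n)$. Hence both $\omega$ and $\bar\omega$ equal $(1+o_{\mathbb P}(1))\omega_S$.

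Condition (7) also gives $m_SG^{L-1}/N\to0$. By (4), (15) and (16),
$$\widehat r\le(E_L+o_{\mathbb P}(1))\omega_S,\qquad\|P_S(\widetilde\beta-\beta^*)\|\le(E_L+o_{\mathbb P}(1))\omega_S.$$
The triangle inequality now yields
$$M_{q-\delta}(\widetilde\beta,S)\ge(E_L+\epsilon-o_{\mathbb P}(1))\omega_S.$$
So $A_0=S$ satisfies (5) with probability tending to one.

*Theorem 3.6(ii).* Choose $J\subseteq S$ with $|J|>(q+\delta)|S|$ and $\|P_J\theta\|\le2E_L-\epsilon$. Use the construction of Appendix A with
$$V=V_S,\qquad u=\frac{P_J\theta}{\|P_J\theta\|},\qquad\eta=\frac{\|P_J\theta\|}{2E_L},\qquad\beta^\circ=\theta-\tfrac12P_J\theta.$$
If $P_J\theta=0$, use the single model $(\theta,I_p,1)$ in place of both mixtures below.

The number $\eta$ is bounded away from one, and (7) gives $\sqrt n\,h^L\to0$. By (12), $\mathrm{TV}(\mathbb Q_{\eta b},\mathbb Q_{-\eta b})\to0$.

Every model in $\mathbb Q_{\eta b}$ has $P_S\beta^*=\theta$. In each of them, $y-x^\top\beta^\circ$ has variance one and is uncorrelated with $P_Sx$, by (9). Since $\beta^\circ\in V_S$, this gives $\omega_S=1$.

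Every model in $\mathbb Q_{-\eta b}$ has $P_S\beta^*=\theta-P_J\theta$, so all groups in $J$ are null. For a valid procedure with $\widehat S\subseteq S$,
$$q\ge\mathbb E_{\mathbb Q_{-\eta b}}\frac{|\widehat S\cap J|}{|S|}\ge q+\delta-\mathbb E_{\mathbb Q_{-\eta b}}\frac{|S\setminus\widehat S|}{|S|}.$$
The expected missed fraction is therefore at least $\delta-o(1)$ under $\mathbb Q_{\eta b}$, and hence in one of its models.

*Corollary 3.7.* Let $u$ be the first coordinate vector and $V=\operatorname{span}(u)$. For the upper bound, run Step II from $\widehat\beta=0$. Then $\omega=1$, and (15) and (16), with $V_S=V$, give an error of at most $E_L+o_{\mathbb P}(1)$.

For the lower bounds, take $\beta^\circ=0$. All models in $\mathbb Q_{\pm\eta b}$ have $\operatorname{Var}(y)=1$ and $\beta_1^*=\pm\eta E_L$. Every estimator thus has error at least $\eta E_L$, in one of these models, with probability at least
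$$\tfrac12\{1-\mathrm{TV}(\mathbb Q_{\eta b},\mathbb Q_{-\eta b})\}.$$
Part (i) follows from (12).

For part (ii), take $L=L_*$ and $\eta=1/2$. Then $\eta E_L\ge\rho^{L_*}/2$, and (12) is at most $3n^{-1/2}$. Finally,
$$\rho^{L_*}\ge\rho\,n^{-\log(1/\rho)/\log(1/h)}.$$
This is of larger order than $n^{-1/2}$ when $h\le\min(1/4,\rho^3)$, which holds once $p/n$ exceeds a constant depending only on $\kappa$. $\square$
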